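# Exact sequential inference for cointegrating regressions under stationarity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a monitoring procedure for a cointegrating regression whose probability of ever raising a false alarm is at most $\alpha$ whenever the error is strictly stationary. No moment, mixing or ergodicity condition is needed for this bound, and the regressors are unrestricted. The procedure stops almost surely against every non-cointegrated process with stationary ergodic increments. For any process with such increments, under the usual convention on initial values, it settles on the true cointegration rank with probability at least $1-\alpha$, although no consistent estimator of the rank exists. It also gives confidence sets for the slope which are valid simultaneously at all sample sizes. In the standard $I(1)$ model without an intercept they shrink at the rate $n^{-1}(\ln\ln n)^{1/2}$, which cannot be improved even if the errors are known to be i.i.d. standard normal. With an unknown intercept the rate is $n^{-1/2}$, and no procedure with the same validity does better.

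**Keywords:** cointegration, sequential monitoring, confidence sequences, near observational equivalence, maximal ergodic theorem.

## 1. Introduction

We consider the regression
$$
y_i=\beta'x_i+\epsilon_i,\qquad i\ge 1, \tag{1.1}
$$
where $x_i$ has $p$ components. We ask whether the hypothesis that $\epsilon_i$ is stationary can be tested, and $\beta$ located, when nothing else is assumed.

Sequential monitoring of regressions was developed by Chu, Stinchcombe and White (1996) and Horváth et al. (2004), and extended to cointegration by Wagner and Wied (2017). Trapani and Whitehouse (2020), our starting point, try to free it from nuisance parameters by using only almost sure rates, followed by a randomisation. Their null hypothesis says only that the slope is constant and the error is stationary. Their size guarantee, however, is asymptotic and pointwise, and it needs four moments, summable autocovariances and a strong approximation for $x_i$.

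Other robust methods are also asymptotic. Wright (2000), Müller and Watson (2013), Duffy and Simons (2020) and Holberg and Ditlevsen (2023) dispense with exact unit roots. Barigozzi, Cavaliere and Trapani (2021) allow heavy tails, and Andrews and Kim (2006) treat short end-of-sample breakdowns under weak conditions on the errors.

There are well-known reasons to think that auxiliary assumptions cannot be dropped. Stationary and integrated processes can be nearly observationally equivalent in finite samples (Cochrane, 1991; Blough, 1992; Faust, 1996; see also Müller, 2008), and the usual stationarity tests over-reject when the error is persistent (Caner and Kilian, 2001). This suggests that a test which is valid for *all* stationary errors must have trivial power. We show that this is true of tests which are invariant to the level of the data, and false in general. A single statistic has the following properties.

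1. Its false alarm probability over an infinite horizon is at most $\alpha$ for every stationary error (Theorem 1).
2. It detects every absence of cointegration among processes with stationary ergodic increments, and it identifies the cointegration rank and space with probability at least $1-\alpha$ (Theorem 2).
3. In the standard model (1.1), its confidence sets shrink at the best rate available to a researcher who knows that the errors are i.i.d. normal (Theorems 3 and 4). It detects breaks of a correspondingly small size (Theorem 5).
4. When the level of the error is unknown, no equally valid procedure improves on its rate, or on the order of its evidence against a given slope (Theorems 6 and 7).

The method rests on two ideas. First, a stationary sequence has no privileged starting date. It is therefore unlikely to start in a state which it seldom revisits, and the maximal ergodic theorem quantifies this with no reference to dependence. An integrated residual started near the origin behaves in just this unlikely way. A stationary process can imitate its differences, but it cannot imitate its levels.

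Second, a slope error of order $1/n$ is visible only in long moving averages of the residuals, so all window lengths must be examined. Dividing $\alpha$ among them would cost powers of $\ln n$. We instead assign to each date the first window length at which its moving average becomes large, and compare the frequencies of neighbouring lengths. The resulting error bounds add up to at most $\alpha$ over infinitely many lengths.

Several ingredients are borrowed. Inverting a stationarity test is due to Wright (2000), and confidence sequences to Darling and Robbins (1967). Shekhar and Ramdas (2023) detect changes through empty intersections of confidence sets. Bandi and Corradi (2014) base asymptotic nonstationarity tests on occupation times, and Müller and Elliott (2003) study the role of the initial condition. Closest in spirit, Shen and Wirjanto (2015) show that a pattern which occurs in a stationary path recurs with positive frequency, and that a valid test can reject only on a small fraction of moving windows. To our knowledge, the detector, the finite-sample results on cointegration and their optimality are new.

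Section 2 gives the procedure and the main results. Section 3 covers shrinking alternatives, deterministics and the limits of exact inference, and Section 4 concludes. Lemmas and proofs are in Appendices A and B.

Throughout, "stationary" means strictly stationary, and $0<\alpha<1$. A procedure is "exact" if its error probability is at most $\alpha$ in finite samples over the whole null; it may be conservative. We write $z_i=(y_i,x_i')'$ and $u_i=x_i-x_{i-1}$. The Euclidean norm is $\|\cdot\|$, and $\Pi_S$ is the orthogonal projection on a subspace $S$. The probability space is complete, so events defined by quantifying over slopes or subspaces are measurable.

## 2. Theory

### 2.1. Main assumptions

Size control needs no assumption beyond the null hypothesis. The two assumptions below are used only to study power.

**Assumption 1.** For some fixed $k^*\ge0$, the sequence $\{z_{i+1}-z_i,\ i>k^*\}$ is stationary and ergodic.

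This allows infinite means, long memory, drifts and arbitrarily slow divergence. Define the cointegration space and rank by
$$
V=\{a\in\mathbb R^{p+1}: a'z_i=O_P(1)\},\qquad r=\dim V. \tag{2.1}
$$
Tight partial sums of a stationary ergodic sequence differ from a stationary sequence only by a random constant (Moore and Schmidt, 1980; Aaronson and Weiss, 2000). When $k^*=0$, requiring $\Pi_Vz_i$ to be stationary is therefore just the usual convention on initial values.

**Assumption 2.** (i) $\epsilon_i$ is stationary and ergodic and, for some constant $c_0$,
$$
E\Big(\sum_{i=1}^n\epsilon_i\Big)^2\le c_0n\ \text{ for all }n,\qquad \limsup_{n\to\infty}\frac{|\sum_{i=1}^n\epsilon_i|}{(n\ln\ln n)^{1/2}}\le c_0\ \text{ a.s.}
$$
(ii) $n^{-1/2}x_{\lfloor nt\rfloor}$ converges weakly in $D[0,1]$ to a Wiener process with positive definite covariance matrix.

This is the standard $I(1)$ setting. The dependence between errors and regressors is unrestricted.

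### 2.2. Hypotheses of interest and the monitoring function

The null hypothesis is
$$
H_0:\quad \{y_i-\beta'x_i,\ i\ge1\}\text{ is stationary for some }\beta\in\mathbb R^p. \tag{2.2}
$$
The leading alternatives are those of Trapani and Whitehouse (2020). Under $H_{A,1}$ the slope becomes $\beta+\Delta$ after a date $k^*$. Under $H_{A,2}$ we have $\epsilon_i=\epsilon_{i-1}+u_i^\epsilon$ for $i>k^*$.

For integers $j,l\ge0$, fix the thresholds and weights
$$
\tau_l=\big(2^{-l}\ln(l+3)\big)^{1/2},\qquad w_j=\frac1{(j+1)(j+2)}. \tag{2.3}
$$
Let $e=(e_i)_{i\ge1}$ be a scalar or vector sequence. Its moving averages, and the *exit level* of date $s$ at tolerance $j$, are
$$
\bar e_{s,l}=2^{-l}\sum_{i=s}^{s+2^l-1}e_i,\qquad L_s^{(j)}=\inf\{l\ge0:\|\bar e_{s,l}\|>2^j\tau_l\},
$$
with $\inf\emptyset=\infty$. A high exit level means that, from date $s$, the sequence looks like centred noise for a long time. Count
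$$
N_k(j,l)=\#\{s\le k: L_s^{(j)}>l\},\qquad D_k(j,l,q)=\#\{s\le k: l-q<L_s^{(j)}\le l\}.
$$
The detector is
$$
d_n(e)=\sup\ \frac{w_j}{q^2(q+1)}\,\frac{D_k(j,l,q)}{N_k(j,l)}, \tag{2.4}
$$
where the supremum is over $j,l\ge0$ and $q,k\ge1$ such that $L_1^{(j)}>l$ and $k+2^l-1\le n$. It depends only on $e_1,\dots,e_n$ and is nondecreasing in $n$. Note that (2.4) carries no penalty for searching over $l$ or $k$.

The terms with $l=0$ and $q=1$ are occupation frequencies. With $h_j=2^j\tau_0$, they give
$$
d_n(e)\ge\frac{w_j}{2}\left(\frac{k}{\#\{s\le k:\|e_s\|\le h_j\}}-1\right)\quad\text{whenever }\|e_1\|\le h_j\text{ and }k\le n. \tag{2.5}
$$

### 2.3. The monitoring scheme

For a candidate slope $b$, let $\rho(b)=(1+\|b\|^2)^{1/2}$ and $e_i(b)=(y_i-b'x_i)/\rho(b)$. The confidence sets and the stopping rule are
$$
C_n=\{b: d_n(e(b))\le1/\alpha\},\qquad \widehat k=\inf\{n: C_n=\emptyset\}. \tag{2.6}
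$$
The sets $C_n$ decrease with $n$. No calibration sample, long-run variance estimator or randomisation is used.

More generally, let $\mathcal S_n$ be the family of subspaces $S\subseteq\mathbb R^{p+1}$ with $d_n(\Pi_Sz)\le1/\alpha$, and set
$$
\widehat r_n=\max\{\dim S: S\in\mathcal S_n\}.
$$
The family always contains $\{0\}$. It contains the line through $(1,-b')'$ if and only if $b\in C_n$.

**Theorem 1.** *For every stationary sequence $e$, $P(\sup_n d_n(e)>1/\alpha)\le\alpha$. Consequently, under $H_0$,*
$$
P(\beta\in C_n\text{ for all }n)\ge1-\alpha\qquad\text{and}\qquad P(\widehat k<\infty)\le\alpha .
$$
*The same holds with any other deterministic thresholds $\tau_l$.*

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Almost surely, $\sup\{\operatorname{dist}(a,V): a\in S\in\mathcal S_n,\ \|a\|\le1\}\to0$, and $\widehat r_n\le r$ for all large $n$.*

*(ii) If $r=0$, then $P(\widehat k<\infty)=1$.*

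*(iii) If $\Pi_Vz_i$ is stationary, then with probability at least $1-\alpha$ we have $\widehat r_n\ge r$ for all $n$ and $\widehat r_n=r$ for all large $n$.*

Part (ii) covers spurious regressions, and $H_{A,2}$ when $(x_i',\epsilon_i)'$ is not cointegrated after the break. Together, the two theorems show that cointegration can be refuted without auxiliary assumptions.

We next measure what this generality costs in the standard model. Let $R_n=\sup\{\|b-\beta\|:b\in C_n\}$, with $\sup\emptyset=0$.

**Theorem 3.** *Let (1.1) and Assumption 2 hold. Uniformly over $\beta$ in bounded sets:*

*(i) $R_n=O_P\big(n^{-1}(\ln\ln n)^{1/2}\big)$.*

*(ii) If the thresholds are tuned to the sample size $n$ by taking*
$$
\tau_l=2^{-l/2}\big(4+|l-\lfloor\log_2n\rfloor|\big), \tag{2.7}
$$
*then $R_n=O_P(n^{-1})$.*

Part (ii) is the super-consistent rate of fully modified least squares (Phillips and Hansen, 1990), now with finite-sample coverage for every stationary error. The iterated logarithm in part (i) is the price of coverage at all dates at once. It must be paid even in a fully specified model.

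**Theorem 4.** *Let $p=1$ and $x_0=0$, and let all the $u_i$ and $\epsilon_i$ be independent $N(0,1)$. Let $C_n^*$ be any sets, based on the first $n$ observations, with $P_\beta(\beta\in C_n^*\text{ for all }n)\ge1-\alpha$ for every $\beta$ in this model. With $c=((1-\alpha)/3)^{1/2}$,*
$$
\limsup_{n\to\infty}\ \sup_{|\beta|\le1}P_\beta\left(\sup_{b\in C_n^*}|b-\beta|\ge c\,\frac{(\ln\ln n)^{1/2}}{n}\right)\ge\frac{1-\alpha}{2}.
$$

Thus enlarging the class of errors from one Gaussian law to all stationary processes leaves the optimal rate unchanged.

## 3. Discussion and extensions

### 3.1. Power versus shrinking alternatives

Let $T\to\infty$ be the horizon. Let $k^*\ge1$, $\Delta$ and $\sigma$ depend on $T$, with $\Delta$ and $\sigma$ bounded, and consider
$$
H^*_{A,1}:\quad y_i=\beta'x_i+\Delta'x_i\,I[i>k^*]+\epsilon_i,
$$
$$
H^*_{A,2}:\quad y_i=\beta'x_i+\sigma\upsilon_i+\epsilon_i,\qquad \upsilon_i=\sum_{k^*<s\le i}u_s^\upsilon .
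$$

**Theorem 5.** *Let Assumption 2 hold and $k^*/T\to0$. Then $P(\widehat k\le T)\to1$ in each of the following cases:*

*(i) $H^*_{A,1}$ holds and $k^*\|\Delta\|/(\ln\ln k^*)^{1/2}\to\infty$;*

*(ii) $H^*_{A,2}$ holds, the process $(x_i',\sum_{s\le i}u_s^\upsilon)'$ satisfies Assumption 2(ii), and $T|\sigma|/(\ln\ln T)^{1/2}\to\infty$.*

With a calibration sample $m\le k^*$ and a horizon of order at most $m^2$, Theorem 4 of Trapani and Whitehouse (2020) requires breaks larger than $m^{-1+\varepsilon}$. The exact rule (2.6) removes the factor $m^\varepsilon$, up to an iterated logarithm.

### 3.2. The procedure in the presence of deterministics

A linear trend can be included among the regressors in Theorems 1 and 2. An intercept requires no modification, because in
$$
y_i=\mu+\beta'x_i+\epsilon_i \tag{3.1}
$$
the sequence $\mu+\epsilon_i$ is stationary. An unknown intercept does change the attainable rate.

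**Theorem 6.** *Let (3.1) and Assumption 2(ii) hold, with $x_0=0$ and $(\epsilon_i,u_i)$ stationary.*

*(i) For every $\mu$, $R_n=O_P(n^{-1/2})$.*

*Let $C_n^*$ be any confidence set, based on $n$ observations, with coverage at least $1-\alpha$ throughout $H_0$.*

*(ii) For every probability density $\pi$ and every sequence $\Delta_n=o(n^{-1/2})$,*
$$
\liminf_{n\to\infty}\int P_\mu(\beta+\Delta_n\in C_n^*)\,\pi(\mu)\,d\mu\ge1-\alpha .
$$
*(iii) If $C_n^*$ is unchanged when a constant is added to $y$, then $P(b\in C_n^*)\ge1-\alpha$ for every $b$ and every $n$.*

Part (iii) is the classical impossibility, and it applies to every procedure based on demeaned data. Parts (i) and (ii) show that giving up invariance to the level buys exactly the rate $n^{-1/2}$.

### 3.3. The limits of exact inference

Call a $[0,1]$-valued function $\psi$ of $(e_i,u_i)_{i\le n}$ an *exact test of level $\alpha$* if $E\psi\le\alpha$ whenever $(e_i,u_i)$ is stationary. Fix $b$ and let $x_0=0$. The data are then equivalent to $(e_i(b),u_i)_{i\le n}$. Hence every valid test of $H_0$ is an exact test, and so is the exclusion of $b$ by any valid confidence set.

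**Theorem 7.** *Let $e_i$ be scalar and let $\omega_i=(e_{i+1}-e_i,u_i)$ be stationary. Suppose that the conditional density of $e_1$ given $\omega=(\omega_i)_{i\ge1}$ is bounded by $M$. For every exact test $\psi$ of level $\alpha$, every $j\ge0$ and every $\lambda>0$,*
$$
E\big(\psi\,I[\,|e_1|\le h_j,\ d_n(e)\le\lambda\,]\big)\le2h_jM\alpha\,(1+2\lambda/w_j), \tag{3.2}
$$
$$
E\big(\psi\,I[\,|e_1|\le h_j\,]\big)\le M\alpha\Big(2h_j+E\big(\max_{i\le n}e_i-\min_{i\le n}e_i\big)\Big). \tag{3.3}
$$

The density condition holds, for instance, if the data contain an independent intercept with a bounded density. By (3.2), if any exact tests with levels $\alpha_n\to0$ have power tending to one, then $\alpha_nd_n$ is bounded away from zero in probability. So, for a given $b$, the p-value $1/d_n$ has the optimal order against all these alternatives simultaneously. This is so even when the competing test is designed with knowledge of the alternative.

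For a Gaussian random walk, the expected time spent in a fixed interval is $O(n^{1/2})$. Thus $1/d_n=O_P(n^{-1/2})$ by (2.5), and by (3.3) no exact p-value is of smaller order. Samples of order $\alpha^{-2}$ are unavoidable.

Detection must also be slower than with asymptotic procedures. The condition $k^*/T\to0$ in Theorem 5 reflects the following bound.

**Proposition 1.** *Let $(\epsilon_i^0,u_i,u_i^\epsilon)$ be stationary and $x_0=0$. Let $P_{k^*}$ be the law under $H_{A,2}$, with $\epsilon_i=\epsilon_i^0$ for $i\le k^*$. If a stopping rule $\widetilde k$ has false alarm probability at most $\alpha$ throughout $H_0$, then for all integers $K\ge1$ and $D\ge0$,*
$$
\sum_{k^*=1}^KP_{k^*}(\widetilde k\le k^*+D)\le\alpha(K+D).
$$

Finally, the error probability $\alpha$ in Theorem 2(iii) cannot be removed.

**Proposition 2.** *Let $\psi_n(y_1,\dots,y_n)$ be tests with $E\psi_n\to0$ for every stationary ergodic Gaussian sequence $y$. Then there is a Gaussian sequence with stationary ergodic increments and $\operatorname{Var}(y_n)\to\infty$ for which $\liminf_nE\psi_n=0$.*

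The same follows for regressions, by adjoining independent random walks as regressors. Hence no estimator of the rank is consistent over the class in Theorem 2(iii). Likewise, no statistic diverges under every null and vanishes under every alternative. The approach through rates and randomisation therefore cannot reach this generality, whereas a test of fixed level and power one does.

## 4. Conclusions

Stationarity of the error is enough, by itself, to monitor a cointegrating regression with controlled size and to determine the rank with controlled error. It also gives confidence sets for the slope which shrink at the optimal rate.

The approach has costs. Its power comes from the position of the first residuals relative to a fixed origin, its evidence against a random walk grows like $n^{1/2}$, and its delay is proportional to the break date. Section 3 shows that every exact procedure shares these features. Stationarity must also include the initial condition. If the errors from some fixed date onwards are within total variation distance $\delta$ of a stationary law, starting the procedure at that date gives size at most $\alpha+\delta$.

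Our optimality results concern orders of magnitude. The constants depend on the units of the data and have not been optimised, and we report no simulations.

## Appendix A. Technical lemmas

The first lemma is a form of Hopf's maximal ergodic theorem. We include the standard covering proof (cf. Katznelson and Weiss, 1982).

**Lemma A.1.** *Let $(f_s,g_s)$ be stationary with values in $\{0,1\}^2$, and let $\delta>0$. Then*
$$
P\Big(f_1=1\text{ and }\sum_{s\le k}f_s\le\delta\sum_{s\le k}g_s\text{ for some }k\ge1\Big)\le\delta P(g_1=1).
$$

*Proof.* Fix $K$. Call $t$ bad if $f_t=1$ and $\sum_{t\le s<t+k}(f_s-\delta g_s)\le0$ for some $1\le k\le K$. Take the first bad date in $[1,n]$ with such an interval $[t,t+k)$, then the first bad date not yet covered, and so on. The chosen intervals are disjoint, lie in $[1,n+K]$ and cover all bad dates up to $n$.

The number of these dates is at most the sum of $f_s$ over the intervals, and hence at most $\delta\sum_{s\le n+K}g_s$. Take expectations, divide by $n$, and let $n\to\infty$ and then $K\to\infty$. ∎

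The next lemma is a uniform, pathwise version of the dichotomy of Moore and Schmidt (1980).

**Lemma A.2.** *Let Assumption 1 hold, let $B$ be compact and disjoint from $V$, and let $h>0$. Then*
$$
\sup_{a\in B}\ n^{-1}\#\{i\le n:|a'z_i|\le h\}\to0\quad\text{a.s.}
$$

*Proof.* Finitely many dates do not affect the limit, so take $k^*=0$. Put
$$
M_{t,H}(a)=\max_{v\in\mathbb R}\#\{t\le i<t+H:|a'z_i-v|\le h\}.
$$
This is a function of the increments, and it is subadditive in the time interval. It is upper semicontinuous in $a$, being the largest size of a set of dates on which $a'z_i$ has range at most $2h$. By the subadditive ergodic theorem (Kingman, 1968), $M_{1,H}(a)/H$ converges a.s. and in $L^1$ to a constant $\gamma(a)$.

*Step 1: $\gamma(a)>0$ implies $a\in V$.* Drop $a$ from the notation and put $\eta_H=E|M_{1,H}/H-\gamma|$, so that $\eta_H\to0$. Let $v_n$ attain $M_{1,n}$ and let $F_n=\{i\le n:|a'z_i-v_n|\le h\}$. Let $G_n$ be the set of $t\le n$ for which $[t,t+H)$ meets $F_n$. Each $i\in F_n$ with $i\ge H$ lies in $H$ of these windows, so
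$$
HM_{1,n}\le\sum_{t\in G_n}M_{t,H}+H^2. \tag{A.1}
$$
Hence
$$
\frac{M_{1,n}}n\le\gamma\frac{\#G_n}{n}+\frac1n\sum_{t\le n}\Big|\frac{M_{t,H}}H-\gamma\Big|+\frac Hn ,
$$
and the ergodic theorem gives $\liminf\#G_n/n\ge1-\eta_H/\gamma$ a.s.

Let $O_t=\max_{t\le i<t+H}|a'(z_i-z_t)|$. If $t$ and $t+s$ both belong to $G_n$, then $|a'(z_{t+s}-z_t)|\le2h+O_t+O_{t+s}$. Averaging over $t$ and using the ergodic theorem again, for all $s$ and $K$,
$$
P\big(|a'(z_{1+s}-z_1)|>2h+2K\big)\le2\eta_H/\gamma+2P(O_1>K).
$$
The right side does not depend on $s$. It is made small by choosing $H$ and then $K$, so $a\in V$.

*Step 2: uniformity.* Let $a\in B$ and $\delta>0$. By Step 1, $EM_{1,H}(a)<\delta H$ for some $H$. By semicontinuity and dominated convergence, $E\sup_{\tilde a\in U}M_{1,H}(\tilde a)<\delta H$ for some neighbourhood $U$ of $a$. Inequality (A.1) holds for every vector, and remains true with the sum extended to all $t\le n$. The ergodic theorem then gives $\limsup_n\sup_{\tilde a\in U}M_{1,n}(\tilde a)/n\le\delta$ a.s. Cover $B$ by finitely many such neighbourhoods and let $\delta\downarrow0$. ∎

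In Lemmas A.3 and A.5 the regressors may form a triangular array.

**Lemma A.3.** *Under Assumption 2(ii),*
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{\|a\|=1}\#\{s\le n:|a'x_s|\le\delta n^{1/2}\}>\delta^{1/(4p)}n\Big)=0 .
$$

*Proof.* Let $W$ be the limit process and $W^*=\sup_{t\le1}\|W(t)\|$. Put $\Phi_\delta=\sup_{\|a\|=1}\operatorname{Leb}\{t\le1:|a'W(t)|\le\delta\}$ and $J(t_1,\dots,t_p)=|\det(W(t_1),\dots,W(t_p))|$.

If $|a'W(t_i)|\le\delta$ for all $i$, expanding the determinant in an orthonormal basis containing $a$ gives $J\le p!\,\delta(W^*)^{p-1}$. Therefore
$$
\Phi_\delta^p\le\big(p!\,\delta(W^*)^{p-1}\big)^{1/2}\int_{[0,1]^p}J^{-1/2}\,dt .
$$
For $0=t_0<t_1<\dots<t_p$, $J$ is distributed as a constant times $\prod_i(t_i-t_{i-1})^{1/2}\chi_i$, where the $\chi_i$ are independent chi variables with $i$ degrees of freedom. The integral thus has finite expectation. So $\Phi_\delta\le\Xi\,\delta^{1/(2p)}$ for all $\delta$, with $\Xi<\infty$ a.s.

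By the Skorokhod representation we may assume that the convergence in Assumption 2(ii) is a.s. uniform. For large $n$, the supremum in the statement is then at most $n\Phi_{2\delta}+1$, and the result follows. ∎

Both (2.3) and (2.7) satisfy
$$
\tau_0\ge1,\qquad \tfrac12\le\tau_{l+1}/\tau_l\le\tfrac9{10}. \tag{A.2}
$$
The next two lemmas hold for either choice. Write $l_n=\lfloor\log_2n\rfloor$, $k=\lfloor n/2\rfloor$ and $\Gamma_s=\sup_{l\ge0}|\bar\epsilon_{s,l}|/\tau_l$.

**Lemma A.4.** *Under Assumption 2(i), $\Gamma_1=O_P(1)$ uniformly in $n$. Moreover, for every $t>c_0$,*
$$
\limsup_{n\to\infty}P\Big(\sup_{l\ge0}\#\{s\le k:|\bar\epsilon_{s,l}|>t\tau_l\}>k/t\Big)\le c_0/t .
$$

*Proof.* With (2.7), $E\Gamma_1^2\le c_0\sum_{i\in\mathbb Z}(4+|i|)^{-2}\le c_0$. The supremum in the statement is at most $\#\{s\le k:\Gamma_s>t\}$, whose mean is at most $c_0k/t^2$. Markov's inequality applies.

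With (2.3), $\limsup_l|\bar\epsilon_{1,l}|/\tau_l\le c_0$ a.s. Hence $\Gamma_1<\infty$, and there is an $l_0$ with $P(\sup_{l>l_0}|\bar\epsilon_{1,l}|/\tau_l>t)<1/t$. For each $l\le l_0$, Chebyshev's inequality gives $P(|\bar\epsilon_{1,l}|>t\tau_l)\le c_0/t^2<1/t$. The ergodic theorem, applied to these finitely many events, shows that the probability in the statement tends to zero. ∎

**Lemma A.5.** *Let Assumption 2 hold, let $c_1>0$ and let $\varrho_n\to0$. Let $\mathcal E_n(K)$ be the set of all sequences of the form*
$$
e_i=\theta\epsilon_i+A\big(n^{-1/2}a'x_i+\zeta_i\big),\qquad i\le n,
$$
*with $|\theta|\le1$, $\|a\|=1$, $\max_i|\zeta_i|\le\varrho_n$, $A\ge K\tau_{l_n}$ and $|e_1|\le c_1$. For every $\delta>0$ there is a $K$ such that*
$$
\liminf_{n\to\infty}P\big(d_n(e)>1/\alpha\text{ for all }e\in\mathcal E_n(K)\big)\ge1-\delta .
$$

*Proof.* We choose constants so that each of four events has probability at least $1-\delta/4$ for large $n$. By Lemma A.4, stationarity and Markov's inequality, we first choose $j$, with $c=2^j\ge\max(4,c_1)$, for the event
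$$
\Gamma_1\le c/2,\qquad\#\{s\le k:\Gamma_s>c/2\}\le k/4. \tag{A.3}
$$
By Lemmas A.3 and A.4, every sufficiently small $\eta>0$ will do for the events
$$
\max_{i\le n}\|x_i\|\le\frac{n^{1/2}}{2\eta},\qquad\sup_{\|a\|=1}\#\{s\le k:|a'x_s|\le(\eta n)^{1/2}\}\le3\eta^{1/(8p)}k, \tag{A.4}
$$
$$
\sup_{l\ge0}\#\{s\le k:|\bar\epsilon_{s,l}|>\eta^{-1/4}\tau_l\}\le\eta^{1/4}k. \tag{A.5}
$$
Given $\eta$, Assumption 2(ii) lets us choose $\kappa\in(0,1/2)$ for the event
$$
\max_{1\le i\le\kappa n}\|x_i\|\le\eta n^{1/2},\qquad\max_{i,s\le n,\ |i-s|\le\kappa n}\|x_i-x_s\|\le\eta n^{1/2}. \tag{A.6}
$$

Set $K=1/(\kappa\eta)$. Work on these four events, with $n$ so large that $\varrho_n\le\eta$ and $\kappa n\ge1$. Take $e\in\mathcal E_n(K)$, and write $f_i=n^{-1/2}a'x_i+\zeta_i$ and $L_s=L_s^{(j)}$.

If $\tau_0\ge A\eta$, let $l$ be the largest integer with $\tau_l\ge A\eta$. Otherwise let $l=0$. In both cases $\tau_l\le2A\eta$, by (A.2). In the first case $\tau_l/\tau_{l_n}\ge1/\kappa$, so (A.2) gives $2^{l_n-l}\ge1/\kappa$. Thus $2^l\le\kappa n$ in both cases, and $k+2^l-1\le n$.

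*Step 1: $L_1>l$.* If $\tau_0<A\eta$, this holds because $|e_1|\le c\tau_0$. Otherwise, (A.6) gives $|f_i|\le2\eta$ for $i\le2^l$. So for $l'\le l$,
$$
|\bar e_{1,l'}|\le c\tau_{l'}/2+2A\eta\le c\tau_{l'}/2+2\tau_l\le c\tau_{l'} .
$$

*Step 2: few dates have $L_s>l$.* Suppose that $s\le k$, $L_s>l$ and $|\bar\epsilon_{s,l}|\le\eta^{-1/4}\tau_l$. Then
$$
A|\bar f_{s,l}|\le(c+\eta^{-1/4})\tau_l\le2A(c\eta+\eta^{3/4}).
$$
By (A.6), $n^{-1/2}|a'x_s|\le2(c\eta+\eta^{3/4})+2\eta$, which is at most $\eta^{1/2}$ for small $\eta$. Hence (A.4) and (A.5) give $N_k(j,l)\le4\eta^{1/(8p)}k$.

*Step 3: most dates have $L_s>l-q$, where $q=\lceil2\ln(1/\eta)/\ln(10/9)\rceil$.* This is trivial if $l<q$. Otherwise $\tau_l\ge A\eta$, so for $l'\le l-q$ we have $\tau_{l'}\ge(10/9)^q\tau_l\ge A/\eta$. By (A.4), $|f_i|\le1/\eta$. Thus $\Gamma_s\le c/2$ implies
$$
|\bar e_{s,l'}|\le c\tau_{l'}/2+\tau_{l'}\le c\tau_{l'}\quad\text{for all }l'\le l-q .
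$$
By (A.3), $D_k(j,l,q)+N_k(j,l)\ge3k/4$.

The three steps give
$$
d_n(e)\ge\frac{w_j}{q^2(q+1)}\Big(\frac{3}{16}\eta^{-1/(8p)}-1\Big).
$$
This bound does not depend on $e$. Since $q=O(\ln(1/\eta))$ and $j$ was fixed before $\eta$, it exceeds $1/\alpha$ when $\eta$ is chosen small enough. ∎

The last lemma is a finite version of the moving-window bound in Theorem 4.1 of Shen and Wirjanto (2015).

**Lemma A.6.** *Let $\psi$ be an exact test of level $\alpha$. For a deterministic sequence $(e_i,u_i)$, let $\psi_t$ be the value of $\psi$ on the window $[t,t+n)$. For every finite set $\mathcal T$ of dates,*
$$
\sum_{t\in\mathcal T}\psi_t\le\alpha\,\#\bigcup_{t\in\mathcal T}[t,t+n).
$$

*Proof.* Delete the entries outside the union, repeat the remaining string periodically, and start at a uniformly distributed phase. The resulting process is stationary, so $E\psi\le\alpha$. The windows indexed by $\mathcal T$ remain intact and start at distinct phases, which gives the bound. ∎

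## Appendix B. Proofs

**Proof of Theorem 1.** For each $j$, the sequence $L_s^{(j)}$ is stationary. If $\sup_nd_n(e)>1/\alpha$, there are $j,l,q,k$ with $L_1^{(j)}>l$ and
$$
N_k(j,l)\le\frac{\alpha w_j}{q^2(q+1)}D_k(j,l,q).
$$
Apply Lemma A.1 with $f_s=I[L_s^{(j)}>l]$ and $g_s=I[l-q<L_s^{(j)}\le l]$. Summing over $j,q,l$,
$$
P\Big(\sup_nd_n(e)>1/\alpha\Big)\le\alpha\sum_{j\ge0}\sum_{q\ge1}\frac{w_j}{q^2(q+1)}\sum_{l\ge0}P\big(l-q<L_1^{(j)}\le l\big).
$$
Each value of $L_1^{(j)}$ is counted for at most $q$ values of $l$, so the innermost sum is at most $q$. Since $\sum_jw_j=\sum_q1/(q(q+1))=1$, the right side is at most $\alpha$. Under $H_0$, apply this to $e(\beta)$. The values of $\tau_l$ were not used. ∎

**Proof of Theorem 2.** Fix $\delta>0$ and let $B=\{a:\|a\|=1,\ \operatorname{dist}(a,V)\ge\delta\}$. Work on the event of probability one on which Lemma A.2 holds for every $h_j$, and choose $j$ with $\|z_1\|\le h_j$.

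If a subspace $S$ contains some $a\in B$, then $\|\Pi_Sz_1\|\le h_j$ and $|a'z_i|\le\|\Pi_Sz_i\|$. By (2.5),
$$
d_n(\Pi_Sz)\ge\frac{w_j}2\left(\frac n{\sup_{a\in B}\#\{i\le n:|a'z_i|\le h_j\}}-1\right)\to\infty,
$$
uniformly over such $S$. So eventually no member of $\mathcal S_n$ meets $B$, which is the first claim in (i). The second follows because a subspace of dimension greater than $r$ contains a unit vector orthogonal to $V$.

If $r=0$, then $\widehat r_n=0$ eventually, so $C_n=\emptyset$. This is (ii). For (iii), Theorem 1 shows that $V\in\mathcal S_n$ for all $n$ with probability at least $1-\alpha$; combine this with (i). ∎

**Proof of Theorem 3.** With $g=(\beta-b)/\rho(b)$, we have $e_i(b)=\epsilon_i/\rho(b)+g'x_i$. Also $|e_1(b)|\le\|z_1\|$, which is $O_P(1)$ uniformly over bounded $\beta$. Apply Lemma A.5 with $A=\|g\|n^{1/2}$ and $\zeta_i=0$. For large $K$, with limiting probability arbitrarily close to one, every $b\in C_n$ satisfies $\|g\|<K\tau_{l_n}n^{-1/2}$. Since
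$$
\|g\|\ge\frac{\|b-\beta\|}{1+\|\beta\|+\|b-\beta\|}, \tag{B.1}
$$
it follows that $R_n=O_P(\tau_{l_n}n^{-1/2})$. Finally, $\tau_{l_n}$ is of order $(n^{-1}\ln\ln n)^{1/2}$ under (2.3), and of order $n^{-1/2}$ under (2.7). ∎

**Proof of Theorem 4.** The argument is a change of measure in the manner of Farrell (1964). Let $\nu=\inf\{n:0\notin C_n^*\}$, so that $P_0(\nu<\infty)\le\alpha$. For $j\ge2$ put $n_j=2^{j^2}$ and $\beta_j=c(\ln\ln n_j)^{1/2}/n_j$. If the claim fails, then $P_{\beta_j}(\nu\le n_j)\ge(1+\alpha)/2$ for all large $j$.

On the first $n$ observations, the Kullback–Leibler divergence of $P_\beta$ from $P_0$ is $\beta^2n(n+1)/4$. For $\beta=\beta_j$ and $n=n_{j-1}$ it tends to zero. By Pinsker's inequality, $P_{\beta_j}(\nu\le n_{j-1})\le\alpha+o(1)$. The disjoint events $F_j=\{n_{j-1}<\nu\le n_j\}$ therefore satisfy $P_{\beta_j}(F_j)\ge(1-\alpha)/3=c^2$ for large $j$.

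For $n=n_j$ the divergence is at most $c^2\ln j$. The data-processing inequality gives
$$
P_{\beta_j}(F_j)\ln\frac1{P_0(F_j)}\le c^2\ln j+\ln2 .
$$
Hence $P_0(F_j)\ge2^{-1/c^2}/j$ for large $j$, contradicting $\sum_jP_0(F_j)\le\alpha$. ∎

**Proof of Theorem 5.** (i) The condition forces $k^*\to\infty$. By Theorem 3 at $n=k^*$, with probability tending to one, every $b\in C_{k^*}$ satisfies $\|b-\beta\|\le\|\Delta\|/2$. For such $b$, put $g=(\beta+\Delta-b)/\rho(b)$. Then
$$
e_i(b)=\frac{\epsilon_i}{\rho(b)}+g'x_i-\frac{\Delta'x_i}{\rho(b)}I[i\le k^*].
$$
This has the form in Lemma A.5 with $n=T$, $A=\|g\|T^{1/2}$ and
$$
\max_i|\zeta_i|\le2T^{-1/2}\max_{i\le k^*}\|x_i\|=o_P(1).
$$
The last bound is at most some deterministic $\varrho_T\to0$ with probability tending to one. Also $|e_1(b)|\le\|z_1\|=O_P(1)$.

Since $\rho(b)$ is bounded, $A/\tau_{l_T}$ is at least a constant times $T\|\Delta\|/(\ln\ln T)^{1/2}$, which diverges. By Lemma A.5, all such $b$ are excluded by date $T$ with probability tending to one. As $C_T\subseteq C_{k^*}$, this proves (i).

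(ii) Apply Lemma A.5 with the regressors $(x_i',\upsilon_i)'$, which satisfy Assumption 2(ii) because $k^*/T\to0$. Their coefficient in $e_i(b)$ is $g=((\beta-b)',\sigma)'/\rho(b)$. Considering $\|b-\beta\|\le1$ and $\|b-\beta\|>1$ separately,
$$
\inf_b\|g\|\ge\frac{\min(|\sigma|,1)}{2+\|\beta\|}.
$$
So $A/\tau_{l_T}\to\infty$ uniformly in $b$, and the lemma gives the result. ∎

**Proof of Theorem 6.** (i) Choose $j$ so that $\|z_1\|\le h_j$ with high probability. With $g=(\beta-b)/\rho(b)$ and any $K$,
$$
\#\{i\le n:|e_i(b)|\le h_j\}\le\#\{i\le n:|\mu+\epsilon_i|>K\}+\sup_{\|a\|=1}\#\Big\{i\le n:|a'x_i|\le\frac{h_j+K}{\|g\|}\Big\}.
$$
For large $K$, the first term is an arbitrarily small fraction of $n$ with high probability, by Markov's inequality. By Lemma A.3, so is the second, uniformly over $\|g\|\ge K'n^{-1/2}$, when $K'$ is large. By (2.5) all such $b$ are excluded, and (B.1) completes the proof.

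(ii) Let $b=\beta+\Delta_n$ and $\psi=I[b\notin C_n^*]$. This is an exact test as a function of $(y_i-b'x_i,u_i)_{i\le n}$. Draw $\mu$ from $\pi$, independently of everything else. The residuals in the window starting at $t+1$ are
$$
y_{t+i}-b'x_{t+i}=(\mu-\Delta_n'x_t)+\epsilon_{t+i}-\Delta_n'(x_{t+i}-x_t).
$$
Condition on $(\epsilon,u)$ and use stationarity to obtain
$$
|E\psi_{t+1}-E\psi_1|\le E\int|\pi(\mu+\Delta_n'x_t)-\pi(\mu)|\,d\mu .
$$
Fix an integer $K$. We have $\max_{t\le Kn}|\Delta_n'x_t|=o_P(1)$, and translation is continuous in $L^1$. So the right side tends to zero uniformly in $t\le Kn$. Lemma A.6 with $\mathcal T=\{1,\dots,Kn\}$ gives
$$
Kn\,(E\psi_1-o(1))\le\alpha(K+1)n .
$$
Let $n\to\infty$ and then $K\to\infty$.

(iii) Under invariance, the same representation gives $E\psi_t=E\psi_1$ for all $t$, for any $b$ and $n$. Apply Lemma A.6 as above and let $K\to\infty$. ∎

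**Proof of Theorem 7.** Let $\Lambda$ be the product of Lebesgue measure for $e_1$ and the law of $\omega$. The law of $(e_1,\omega)$ is at most $M\Lambda$. The time shift translates $e_1$ by a function of $\omega$ and shifts $\omega$, so it preserves $\Lambda$. Write $h=h_j$, and note that $\Lambda(|e_s|\le h)=2h$ for every $s$.

Put $Q=1+2\lambda/w_j$. Let $G_t$ be the event that $|e_t|\le h$ and
$$
\#\{t\le s<t+k:|e_s|\le h\}\ge k/Q\quad\text{for all }k\le n .
$$
By (2.5), $G_1$ contains the event in (3.2). Fix $H$ and let $\mathcal T=\{t\le H:G_t\text{ occurs}\}$. Cut each window $[t,t+n)$, $t\in\mathcal T$, at the next element of $\mathcal T$. This writes the union of the windows as a disjoint union of initial segments, to each of which the last display applies. By Lemma A.6,
$$
\sum_{t\le H}\psi_tI[G_t]\le\alpha Q\,\#\{s\le H+n:|e_s|\le h\}.
$$
Integrating with respect to $\Lambda$ gives $H\int\psi_1I[G_1]\,d\Lambda\le2h\alpha Q(H+n)$. Letting $H\to\infty$ proves (3.2).

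For (3.3), take $\mathcal T=\{t\le H:|e_t|\le h\}$. A date $i$ belongs to the union of the windows only if $|e_t|\le h$ for some $t\ge1$ with $i-n<t\le i$. This event has $\Lambda$-measure at most $2h+E(\max_{s\le n}e_s-\min_{s\le n}e_s)$. Apply Lemma A.6, integrate, and let $H\to\infty$ as before. ∎

**Proof of Proposition 1.** Draw $(\epsilon_i,u_i)_{i\le K+D}$ from $P_K$, repeat it periodically, and start at an independent uniform phase. Form $x_i$ by summing the resulting $u_i$, and $y_i$ from (1.1). These data satisfy $H_0$.

For $0\le s<K$, the phase which skips $s$ entries has probability $1/(K+D)$. Given this phase, the first $K+D-s$ observations have the law $P_{K-s}$. Summing over $s$ and using the bound on the false alarm probability gives the result. ∎

**Proof of Proposition 2.** Let $\xi_i$ be i.i.d. $N(0,1)$. Let $Y^{(k)}$, $k\ge1$, be stationary Gaussian autoregressions of order one, independent of each other and of $\xi$, with unit variance and roots $\varphi_k\in(0,1)$ to be chosen. Put
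$$
y_i^{[K]}=\xi_i+\sum_{k\le K}\big(Y_i^{(k)}-Y_0^{(k)}\big),\qquad i\ge1 .
$$
Condition on $Y_0^{(k)}=a_k$ for $k\le K$. By the Markov property, the law of $y^{[K]}$ is then absolutely continuous with respect to that of $\xi_i+\sum_{k\le K}(Y_i^{(k)}-a_k)$ with unconditioned $Y^{(k)}$. The latter sequence is stationary, ergodic and Gaussian. By dominated convergence, $E\psi_n(y^{[K]})\to0$ for each $K$.

Start from $n_0=1$. For $K=1,2,\dots$, set $1-\varphi_K=4^{-K}n_{K-1}^{-2}$, and then choose $n_K>n_{K-1}$ with $E\psi_{n_K}(y^{[K]})\le2^{-K}$. Since
$$
\operatorname{Var}\big(Y_i^{(k)}-Y_0^{(k)}\big)=2(1-\varphi_k^i)\le2i(1-\varphi_k),
$$
the limit $y=y^{[\infty]}$ exists in $L^2$. Its increments are stationary and Gaussian, with autocovariances tending to zero, so they are ergodic. Its variance $1+2\sum_k(1-\varphi_k^i)$ diverges with $i$.

Given all the $Y^{(k)}$, the first $n_K$ values of $y$ and of $y^{[K]}$ are Gaussian vectors with identity covariance. The expected squared distance between their means is at most
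$$
2n_K^2\sum_{k>K}(1-\varphi_k)\le4^{-K}.
$$
The total variation distance between the two laws is therefore at most $2^{-K}$. Hence $E\psi_{n_K}(y)\le2^{1-K}\to0$. ∎
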